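\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}

\title{High-order Barrier Functions: A Converse Theorem for Smooth Systems
with Compact Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order barrier functions build an invariant set from a given constraint
using only time derivatives and scalar gain functions. In this paper, we
determine exactly when this construction can succeed with a strict final
inequality, for smooth autonomous systems and smooth constraints with compact
admissible set. Suitable gains of some order exist if and only if the system
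has a barrier certificate that is a polynomial in finitely many Lie derivatives
of the constraint and is positive at every admissible state where all its time
derivatives vanish. The safe set of every such certificate can be approximated
by high-order barrier sets. When the constraint and its derivatives embed the
admissible set, a compact set can therefore be certified exactly when its union
with the admissible equilibria is robustly safe. A time-periodic first gain
removes the condition on equilibria, provided none lies where the constraint
vanishes. Finally, a planar polynomial system shows that nonlinear gains can
succeed where linear gains fail at every order. These are existence results,
with no bound on the order or on the size of the gains.
\end{abstract}

\section{Introduction}

A safety specification usually takes the form $h(x)\ge0$, and the set it
describes is rarely invariant. There are two common ways to find an invariant
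subset. The first is to search for a \emph{barrier certificate}
\cite{prajna2004,ames2017}, a new function of the whole state that increases
across its own zero level. The second keeps $h$ and forms the functions
$\psi_0=h$, $\psi_k=\dot\psi_{k-1}+\alpha_k(\psi_{k-1})$, until the last one is
nonnegative around the set where the earlier ones are. Then $h$ is a
\emph{high-order barrier function} (HOBF). Only the gains $\alpha_k$ have to be
chosen, and they are functions of one variable in every state dimension.

Linear gains were used in \cite{nguyen2016,xu2018} and class $\mathcal K$ gains
in \cite{xiao2019}. Tan, Shaw Cortez and Dimarogonas \cite{tan2021} admitted
extended class $\mathcal K$ gains, defined HOBFs of arbitrary order for
autonomous systems, and proved invariance and stability of the resulting set.
They presented the recursion as an alternative way to find barrier functions.
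This raises the question of how much that alternative can prove. When a search
for gains fails, one would like to know whether a higher order or a different
shape of the gains could have succeeded.

For barrier certificates, the corresponding question is answered by converse
theorems \cite{prajna2005,wisniewski2016,ratschan2018,liu2020,maghenem2022,
mestres2024}. In particular, robust safety in a bounded region implies that a
certificate exists. Those theorems construct a new function from reachable sets
or Lyapunov functions, so they do not apply to a recursion that starts from a
prescribed $h$. Higher Lie derivatives also give complete tests of invariance
\cite{platzer2020,ghorbal2020}, but the candidate invariant set must be supplied.
For HOBFs of a fixed order, there are methods that compute gains
\cite{pond2025} and examples where no gains exist \cite[Example~7]{lanza2026}.
In stability theory, higher-order derivative conditions yield an ordinary
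Lyapunov function \cite{ahmadi2011}, which parallels the easy direction of our
theorem. We know of no published necessary and sufficient condition for a given
constraint to be an HOBF.

In this paper, we give such a condition. We assume that the system and $h$ are
$C^\infty$, that $\{h\ge0\}$ is compact, and that the final inequality is
required to be strict. No analyticity or stability is assumed. The
contributions are the following.
\begin{enumerate}
\item HOBFs are subject to two elementary restrictions. They see the state only
through $h$ and its derivatives, and they cannot exclude an admissible state at
which all these derivatives vanish. We prove that there is no other
restriction: every barrier certificate that respects these two is reproduced by
an HOBF to any accuracy (Theorem~\ref{thm:main}).
\item Suppose that $h$ and its derivatives embed $\{h\ge0\}$. Then a compact set
can be certified if and only if its union with the admissible equilibria is
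robustly safe (Corollary~\ref{cor:obs}). With a time-periodic first gain, every
robustly safe compact set can be certified, provided no equilibrium lies on
$\{h=0\}$ (Corollary~\ref{cor:periodic}).
\item We give a polynomial system and constraint for which nonlinear gains
exist, while linear gains exist at no order (Proposition~\ref{prop:example}).
\end{enumerate}

\textit{Notation}: Smooth means $C^\infty$. We write $L$ for the Lie derivative
along the system and $Jp=(p,Lp,L^2p,\dots)$ for the \emph{jet} of a function $p$.
For a polynomial $Q$ in finitely many variables, $Q[p]=Q(p,Lp,\dots)$. The
closure of a set $V$ is $\overline V$.

\section{High-order barrier functions}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
with a constraint $h:\R^n\to\R$. Throughout, $f$ and $h$ are smooth and
$X=\{h\ge0\}$ is compact.

\subsection{High-order barrier functions and output certificates}

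\emph{Gains} of order $r$ are strictly increasing functions
$\alpha_k\in C^{r-k}(\R)$ with $\alpha_k(0)=0$, $1\le k\le r$. They define
\begin{equation}\label{eq:psi}
\psi_0=h,\qquad \psi_k=L\psi_{k-1}+\alpha_k(\psi_{k-1}),
\end{equation}
and the sets
\[
\sC=\bigcap_{k<r}\{\psi_k\ge0\},\qquad \sC_+=\bigcap_{k<r}\{\psi_k>0\}.
\]

\begin{definition}[HOBF]
Following \cite{tan2021}, $h$ is an \textbf{HOBF} with the given gains if
$\psi_r\ge0$ on an open set containing $\sC$. We call it \textbf{strict} if
$\psi_r>0$ on $\sC$. It \textbf{certifies} a set $K$ if $K\subset\sC_+$.
\end{definition}

The set $\sC$ of an HOBF is forward invariant \cite[Proposition~1]{tan2021}.
Indeed, while a solution from $\sC$ stays in the open set,
$\dot\psi_{r-1}\ge-\alpha_r(\psi_{r-1})$ keeps $\psi_{r-1}$ nonnegative, and the
same argument then applies to $\psi_{r-2},\dots,\psi_0$.

Two restrictions hold for all gains. First, $\psi_k$ is a function of
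$h,Lh,\dots,L^kh$. Second, on the compact set of \emph{flat states}
\[
S=\{x\in X: L^jh(x)=0\text{ for all }j\ge1\},
\]
which contains every equilibrium in $X$, we have
\begin{equation}\label{eq:flat}
\psi_k(x)=\alpha_k\circ\dots\circ\alpha_1(h(x))\ge0 .
\end{equation}
Hence $S\subset\sC$.

\begin{definition}[Output certificate]
A function $B=Q[h]$, with $Q$ a polynomial, is an \textbf{output certificate} if
\begin{equation}\label{eq:cert}
B<0\text{ on }\{h=0\},\qquad LB>0\text{ on }X\cap\{B=0\}.
\end{equation}
\end{definition}

By compactness, \eqref{eq:cert} persists under uniformly small changes of $B$
and $LB$ on $X$. By the Weierstrass theorem, any $C^1$ function of
$h,\dots,L^mh$ satisfying \eqref{eq:cert} can thus be approximated by output
certificates.

\subsection{The converse theorem}

\begin{thm}\label{thm:main}
Let $f,h$ be smooth, and let $X=\{h\ge0\}$ and $K\subset X$ be compact. The
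following are equivalent.
\begin{enumerate}
\item For some order and some gains, $h$ is a strict HOBF that certifies $K$.
\item There is an output certificate $B$ that is positive on $K\cup S$.
\end{enumerate}
Moreover, for every $B$ as in 2) and every $\delta>0$, the gains in 1) can be
chosen as smooth diffeomorphisms of $\R$ such that
\begin{equation}\label{eq:squeeze}
X\cap\{B\ge\delta\}\subset\sC_+\subset\sC\subset\{B>-\delta\}.
\end{equation}
\end{thm}

The main work lies in a statement that no longer involves \eqref{eq:sys}.
Consider the space of real sequences $y=(y_0,y_1,\dots)$ with the product
topology. On it, set
\[
h=y_0,\qquad L=\sum_{j\ge0}y_{j+1}\frac{\partial}{\partial y_j},
\]
and define $\psi_k$ by \eqref{eq:psi}. Composition with the jet of the original
constraint turns these into the original functions $\psi_k$. Call $y$
\emph{flat} if $y_j=0$ for all $j\ge1$.

\begin{thm}\label{thm:jet}
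Let $Z\subset\{y_0\ge0\}$ be compact, $B$ a polynomial and $\delta>0$. Suppose
that, on $Z$, we have $B>\delta$ at flat points, $B<-\delta$ where $y_0=0$, and
$LB>0$ where $|B|\le\delta$. Then there are gains $\alpha_1,\dots,\alpha_r$, all
smooth diffeomorphisms of $\R$, such that on $Z$:
\begin{enumerate}
\item $\psi_0,\dots,\psi_r>0$ wherever $B\ge\delta$;
\item $\psi_r>0$ and $B>-\delta$ wherever $\psi_0,\dots,\psi_{r-1}\ge0$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:jet} is proved in Sections~\ref{sec:design} and
\ref{sec:boundary}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume 2). Decrease $\delta$ until $B>\delta$ on $K\cup S$, $B<-\delta$ on
$\{h=0\}$, and $LB>0$ on $X\cap\{|B|\le\delta\}$. Theorem~\ref{thm:jet} with
$Z=Jh(X)$ gives 1) and \eqref{eq:squeeze}.

Assume 1). By \eqref{eq:flat} and strictness, $h>0$ on $S$, so
$K\cup S\subset\sC_+$. Choose $c_r>0$ with $\psi_r\ge c_r$ on $\sC$. Then choose
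$c_{r-1},\dots,c_0>0$ in turn so that $\alpha_{k+1}(c_k)<c_{k+1}$ and
$\psi_k>c_k$ on $K\cup S$. On the compact set
$D=\bigcap_{k<r}\{\psi_k\ge c_k\}$, the equality $\psi_k=c_k$ implies
$L\psi_k\ge c_{k+1}-\alpha_{k+1}(c_k)>0$. So there is $c>0$ such that, on $D$,
$\psi_k\le c_k+c$ implies $L\psi_k\ge c$. Put
\[
B=1-\sum_{k<r}e^{-\nu(\psi_k-c_k)} .
\]
Then $\{B\ge0\}\subset D\subset\{h>0\}$, and $B>0$ on $K\cup S$ for large $\nu$.
On $\{B=0\}$, the quantity $LB/\nu$ is a convex combination of the $L\psi_k$, in
which every term below $c$ has weight at most $e^{-\nu c}$. Thus $LB>0$ there
for large $\nu$. Polynomial approximation gives 2).
\end{proof}

Call a set \emph{robustly safe} if, for some $\delta>0$, all solutions of
$\dot x=f(x)+d(t)$ that start in it, with $d$ measurable and $|d|\le\delta$,
satisfy $h\ge\delta$.

\begin{cor}\label{cor:obs}
In the setting of Theorem~\ref{thm:main}, suppose that for some $m$ the map
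$(h,Lh,\dots,L^mh)$ is injective on $X$ and has injective differential at each
point of $X$. Then $K$ is certified by some strict HOBF if and only if
$K\cup\{x\in X:f(x)=0\}$ is robustly safe.
\end{cor}

\begin{proof}
At a flat state the differential of this map annihilates $f$. Hence $S$ is the
set of equilibria in $X$. If $B$ is an output certificate, the compact set
$X\cap\{B\ge0\}\subset\{h>0\}$ stays invariant under small disturbances. This
proves necessity.

Conversely, we use \cite[Theorem~15]{liu2020}. It states that if the
$\delta$-disturbed reachable set of $W$ has compact closure disjoint from
$\overline U$, then some $C^1$ function $B$ satisfies $B\ge0$ on $W$, $B<0$ on
$U$, and $LB>0$ on $\{B=0\}$. Take $W=K\cup S$ and $U=\{h\le0\}$. After adding a
small constant, $B$ is positive on $W$ and satisfies \eqref{eq:cert}. The map
$(h,\dots,L^mh)$ embeds a neighborhood of $X$, so near $X$ the function $B$ is a
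$C^1$ function of it. Polynomial approximation and Theorem~\ref{thm:main} finish
the proof.
\end{proof}

\begin{remark}
The embedding hypothesis is a standard form of observability
\cite{gauthier2001}. On a compact manifold it holds for generic pairs $(f,h)$
\cite{takens1981}. Under this hypothesis, equilibria are the only reason why
strict HOBFs prove less than general barrier certificates. Unstable periodic
orbits and chaotic sets in $X$ cause no obstruction.
\end{remark}

Time-varying HOBFs \cite{xiao2019} are defined by \eqref{eq:psi} with
$\partial_t+L$ in place of $L$. One periodic coefficient suffices to remove the
obstruction caused by flat states.

\begin{cor}\label{cor:periodic}
In the setting of Theorem~\ref{thm:main}, suppose that $h>0$ on $S$. Let $B$ be
any output certificate and $\delta>0$. Then there are a first gain
\[
\alpha_1(t,s)=\lambda(1+\sigma\sin\omega t)\,s,\qquad \lambda>0,\ 0<\sigma<1,
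\]
and time-invariant gains $\alpha_2,\dots,\alpha_r$ such that, at every time,
$\psi_r>0$ on $\sC$ and \eqref{eq:squeeze} holds. Under the additional
hypothesis of Corollary~\ref{cor:obs}, every robustly safe compact set is
certified in this way.
\end{cor}

\begin{proof}
Write $B=Q[h]$ and $\tilde L=\partial_t+L$. Decrease $\delta$ until $B<-\delta$
on $\{h=0\}$ and $LB>0$ on $X\cap\{|B|\le\delta\}$. Choose $h_0>0$ with $h>h_0$
on $S$. Choose $d\ge2$ so that $B$ and $LB$ involve only derivatives of $h$ of
order less than $d$, and $(Lh,\dots,L^{d-1}h)\ne0$ on $\{0\le h\le h_0\}$.

Let $\sigma=\omega^{1/2-d}$ and $p=(1+\sigma\sin\omega t)h$. As
$\omega\to\infty$, uniformly on $X\times\R$,
\begin{align*}
\tilde L^jp&=L^jh+o(1),&& j<d,\\
\omega^{d-j-1/2}\tilde L^jp&=h\sin^{(j)}(\omega t)+o(1),&& j=d,\,d+1 .
\end{align*}
So for large $\omega$ the functions $\tilde Lp,\dots,\tilde L^{d+1}p$ have no
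common zero there. The same holds for $\tilde h=p+Lh/\lambda=\psi_1/\lambda$ when
$\lambda$ is large. We can also make $\tilde h$, $Q[\tilde h]$ and
$\tilde LQ[\tilde h]$ as close as we wish to $h$, $B$ and $LB$.

Let $Z$ consist of the jets of $\tilde h$ at the points of $X\times\R$ where
$\tilde h\ge0$. It is compact by periodicity and has no flat point. Apply
Theorem~\ref{thm:jet} to $Z$, $Q$ and $\delta/2$, and replace each resulting gain
$\alpha(s)$ by $\lambda\alpha(s/\lambda)$. For the last assertion, obtain $B$ as
in the proof of Corollary~\ref{cor:obs}, with $W=K$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:jet} concerns an arbitrary compact set of jets. The existence of
gains therefore also holds on manifolds, and for noncompact $\{h\ge0\}$ relative
to a compact forward invariant set. For control systems, our results apply to
the closed loop under a smooth feedback. They do not decide the existence of the
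high-order \emph{control} barrier functions of \cite{tan2021}, whose order is
limited by the relative degree.
\end{remark}

\section{Gain design by small perturbations}\label{sec:design}

We fix the compact set $Z$ of Theorem~\ref{thm:jet}. In this section and the
next, sets defined by inequalities are subsets of $Z$, and smooth functions of
$y$ depend on finitely many coordinates. We write $p_n\to p$ if
$L^jp_n\to L^jp$ uniformly on $Z$ for every $j$.

The idea is to add to one gain a perturbation of very small size and very high
frequency. Each later differentiation enlarges it, and the later gains decide
where in $Z$ it becomes visible. This lets us remove any compact set without
flat points from $\sC$. The boundary so produced need not be invariant, and
Section~\ref{sec:boundary} deals with that difficulty. The use of successively
faster perturbations is in the spirit of Nash's construction \cite{nash1954}.

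\subsection{Chains and refinements}

\begin{definition}[Chain]
A \textbf{step} is an operation
\begin{equation}\label{eq:step}
p\mapsto\beta(p)+b(p)Lp,
\end{equation}
where $\beta,b:\R\to\R$ are smooth, $\beta'>0$ and $b>0$. A \textbf{chain} is a
finite sequence of steps applied to $p_0=h$. The resulting functions
$p_0,\dots,p_m$ are its \textbf{stages}. A step is \textbf{centered} if
$\beta(0)=0$, and a chain is centered if all its steps are. The step with
$\beta(s)=s$ is called the \textbf{gate} $b$.
\end{definition}

A \emph{refinement} of a chain inserts finitely many steps after some of its
stages. At each place, the entering stage and the outputs of the inserted steps
are the \emph{copies} of the old stage. A \emph{fineness} is a requirement that
every copy, with finitely many of its $L$-derivatives, be within a given distance
of the old stage on $Z$. After refining, we use the old symbol for a copy.

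Steps are continuous for our notion of convergence. Hence finitely many strict
inequalities on compact sets, involving stages and their derivatives, survive
every sufficiently fine refinement. We call such properties \emph{open}. For the
same reason we may use a \emph{degenerate} step $p\mapsto\beta(p)$ to establish
an open property, and then replace it by $p\mapsto\beta(p)+\gamma Lp$ with small
$\gamma>0$. This replacement is understood at the end of each construction.

\begin{lemma}\label{lem:realize}
Let $p_0,\dots,p_m$ be the stages of a centered chain. There are smooth
increasing functions $P_j$ with $P_j(0)=0$, and a family of gains of order $2m$,
all smooth diffeomorphisms, along which suitable positive multiples of
$\psi_{2j}$ and $\psi_{2j+1}$ converge to $p_j$ and $P_j(p_j)$.
\end{lemma}

\begin{proof}
Let $(\beta,b)$ be the step applied to $p_j$ and put $P_j(s)=\int_0^sb$. After
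changing $\beta,b$ outside a large interval, $\beta$ and $P_j$ are
diffeomorphisms. The two operations
\[
q=P_j(p)+\gamma Lp,\qquad p'=\beta(P_j^{-1}(q))+Lq
\]
reproduce \eqref{eq:step} as $\gamma\downarrow0$. Each has the form
$p\mapsto F(p)+\gamma'Lp$ with constant $\gamma'>0$. If $\psi_{k-1}=cp$ with
$c>0$, the gain $\alpha_k(s)=(c/\gamma')F(s/c)$ gives
$\psi_k=(c/\gamma')(F(p)+\gamma'Lp)$.
\end{proof}

The next lemma is a variant of the polynomial argument for the density of ridge
functions \cite{lin1993}. What matters here is that the number of steps stays
fixed while they tend to the identity.

\begin{lemma}\label{lem:ridge}
For each polynomial $Q$ there are $\vartheta_1,\dots,\vartheta_N>0$ with the
following property. For $\eps>0$ put $\lambda_0=p$ and
$\lambda_k=\lambda_{k-1}+\eps\vartheta_kL\lambda_{k-1}$. Then there are
univariate polynomials $G_k$, depending on $\eps$, such that
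\begin{equation}\label{eq:ridge}
\sum_{k=0}^NG_k(\lambda_k)=Q[p]+\eps R(\eps,p,Lp,\dots)
\end{equation}
for all $p$, where $R$ is a fixed polynomial.
\end{lemma}

\begin{proof}
Give $z_j=L^jp$ the weight $j$. Let $w\ge1$ bound the degrees and weights of the
monomials of $Q$. Write
$\prod_{i\le k}(1+\vartheta_i\xi)=\sum_je_{k,j}\xi^j$ and
$E_k=(e_{k,1},\dots,e_{k,w})$.

We first choose the $\vartheta_i$ so that no nonzero polynomial of degree at
most $w$ vanishes at all the $E_k$. Suppose one vanishes at the points obtained
so far, and append $w$ more numbers. Their product ranges over a set containing
all polynomials with constant term one and $w$ distinct negative roots, which is
open. Multiplication by the previous product, modulo $\xi^{w+1}$, is an
invertible affine map of the coefficients. So the new last point can be chosen
outside the zero set. This lowers the dimension of the space of vanishing
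polynomials, and the process ends.

Now $\lambda_k=\sum_j\eps^je_{k,j}z_j$. In $\lambda_k^n$, a monomial $z^\nu$ of
degree $n\le w$ and weight $u$ has the coefficient
$\eps^u\prod_{j\ge1}e_{k,j}^{\nu_j}$, times a multinomial factor. For $u\le w$
these products are distinct monomials in $E_k$ of degree at most $w$, so they
are linearly independent as functions of $k$. Hence, for any such $z^\nu$, there
are constants $c_k$ with
$\sum_kc_k\lambda_k^n=\eps^uz^\nu+O(\eps^{w+1})$. Divide by $\eps^u$ and sum over
the monomials of $Q$.
\end{proof}

Once $\eps$ and $p$ are fixed, we cut off each $G_k$ outside a neighborhood of
$\lambda_k(Z)$, so that it has compact support.

\subsection{Localized perturbations}

A function $p$ \emph{separates} the compact sets $Y,Y'\subset Z$ if some $Q[p]$
is positive on $Y$ and negative on $Y'$. This is an open property. By the
Stone--Weierstrass theorem it is equivalent to $Jp(Y)\cap Jp(Y')=\emptyset$. We
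write $u=O^*(\zeta^\nu)$ if $L^ju=O(\zeta^{\nu-j})$ on $Z$ for every $j\ge0$ as
$\zeta\downarrow0$.

\begin{lemma}\label{lem:marker}
Let $q_1,\dots,q_I$ be stages at distinct positions of a chain, all before its
last stage $p$. Let $g_i=\varphi_i(q_i)$, where $\varphi_i$ is smooth with bounded
derivative. Suppose that $q_i$ separates $Y_i,Y_i'$ and that $Lg_i\ne0$ on $Y_i$.
Fix a fineness. There are integers $d_i\ge2$ such that, for every $\varrho>0$,
there are a refinement of that fineness, constants $\sigma_i>0$ and smooth
functions $a_i$ with these properties.
\begin{enumerate}
\item $a_i$ is a positive function times $(Lg_i)^{d_i}$, with $|a_i|>1/\varrho$
on $Y_i$ and $|a_i|<\varrho$ on $Y_i'$.
\item Let $W_i:\R\to\R$ be smooth and bounded, with each derivative bounded.
Insert after $q_i$ the degenerate step
\[
s\mapsto s+\sigma_i\zeta^{d_i}W_i(\varphi_i(s)/\zeta).
\]
Then a stage followed by $\nu$ nondegenerate steps changes by $O^*(\zeta^\nu)$,
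and the last stage becomes
\begin{equation}\label{eq:marker}
p+\sum_ia_iW_i^{(d_i)}(g_i/\zeta)+O^*(\zeta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Number the $q_i$ in their order in the chain. After $q_i$ insert the steps of
Lemma~\ref{lem:ridge} for a separating polynomial. For small $\eps$, the sum
$\Gamma_i=\sum_kG_{i,k}(\lambda_{i,k})$ is positive on $Y_i$ and negative on
$Y_i'$. After each $\lambda_{i,k}$ insert the gate $\eta\exp(\kappa_iG_{i,k})$.
Let $q_i$ now denote the first copy, and let $d_i$ be the number of steps after
it. Define
\[
a_i=\sigma_i(Lg_i)^{d_i}\prod b,
\]
where the product runs over these steps and each $b$ is evaluated at its input.
Choose $\sigma_i$ to cancel the power of $\eta$. As $\eta\downarrow0$, the new
gates tend to the identity and
\[
a_i\to c_i(Lg_i)^{d_i}\exp\Big(\sum_{j\ge i}\kappa_j\Gamma_j\Big),
\]
with a positive function $c_i$ independent of the $\kappa_j$. Choose
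$\kappa_I,\kappa_{I-1},\dots,\kappa_1$ large, in this order, and then $\eta$
small. This gives 1).

The degenerate steps are increasing for small $\zeta$, since $d_i\ge2$. We show
by induction along the chain that a stage with $\nu$ steps remaining changes by
\[
u=\zeta^\nu\sum_ia_{i,\nu}W_i^{(d_i-\nu)}(g_i/\zeta)+O^*(\zeta^{\nu+1}),
\]
the sum being over the perturbations already inserted. If a step
\eqref{eq:step} has input $q+u$ with $\nu\ge1$, its output changes by
$b(q)Lu+O^*(\zeta^\nu)$. This has the required form, with
$a_{i,\nu-1}=b(q)(Lg_i)a_{i,\nu}$. At the $i$th insertion we have $\nu=d_i$, and
the added term is $\sigma_i\zeta^\nu W_i(g_i/\zeta)+O^*(\zeta^{2\nu-1})$. Since
$2\nu-1\ge\nu+1$, the form is again preserved. The case $\nu=0$ is
\eqref{eq:marker}.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $p$ be the last stage of a chain. Let $Y,Y'\subset Z$ be disjoint compact
sets, with no flat point in $Y$, and let $c,c'>0$. There is an arbitrarily fine
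refinement, followed by further steps, such that:
\begin{enumerate}
\item every further stage is within $c'$ of $p$ on $Y'$;
\item at each point of $Y$, some further stage is less than $-c$;
\item all new steps are centered.
\end{enumerate}
Consequently, for any stage of a chain, an arbitrarily fine refinement makes a
copy of that stage separate $Y,Y'$.
\end{lemma}

\begin{proof}
By compactness, $(y_1,\dots,y_m)\ne0$ on $Y$ for some $m$. Insert the stages
$\ell_k=(1+\eps L)^kh$, $k\le m$, at the start. Since $h$ separates $Y,Y'$, so
does each $\ell_k$ for small $\eps$. The functions $L\ell_0,\dots,L\ell_{m-1}$
are obtained from $y_1,\dots,y_m$ by an invertible triangular map. Thus $Y$ is a
union of compact sets $Y_k$ with $L\ell_k\ne0$ on $Y_k$. The conclusions are
open, so we may treat the $Y_k$ one after another, dividing the tolerance $c'$
among them.

Fix $k$, and choose $\gamma>0$ with $\gamma|L\ell_k|>1$ on $Y_k$. Append gates
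close to the identity, more in number than the highest derivative in the required
fineness. Apply Lemma~\ref{lem:marker} with $g_1=\ell_k$, the sets $Y_k,Y'$, and
$W_1=\sin$. For small $\zeta$, the stages before the appended gates meet the
required fineness. Now append eight steps $1+\gamma\zeta L$. The last nine
stages are
\[
p+a_1\operatorname{Im}\big((1+\mathrm i\gamma L\ell_k)^je^{\mathrm i\phi}\big)
+O(\zeta),\qquad 0\le j\le8,
\]
where $\phi=\ell_k/\zeta+d_1\pi/2$. On $Y'$ they are close to $p$ when $\varrho$,
and then $\zeta$, are small. On $Y_k$, each increase of $j$ turns the phase in a
fixed direction by an angle between $\pi/4$ and $\pi/2$. So one of these stages
is at most $p-|a_1|/\sqrt2+O(\zeta)$, which is below $-c$. This proves 1)--3).

For the consequence, apply this to the part of the chain ending at the given
stage $p$, with $c>\max_Z|p|+c'$. The further stages are functions of the jet of
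the last copy of $p$. By 1) and 2), this jet takes disjoint sets of values on $Y$
and $Y'$. Discard the further steps and reattach the rest of the chain.
\end{proof}

\section{Construction of an invariant boundary}\label{sec:boundary}

We shall enclose $\{B\ge\delta\}$ by a thin wall on which a stage is negative,
and which the flow crosses only inward. Lemma~\ref{lem:marker} can place such a
wall along a level set of a stage. We therefore need stages whose level sets fit
together to approximate $\{B=0\}$.

\subsection{Patching level sets}

The following way of gluing local functions is borrowed from Richberg
\cite{richberg1968}.

\begin{definition}[Patching]
Let $U\subset Z$ be compact. A \textbf{patching} of a function $H$ on $U$, of
accuracy $\eps$, is a finite cover of $U$ by relatively open sets $V_i$, with
functions $g_i=\varphi_i(q_i)$. Here the $q_i$ are stages of one chain, the
$\varphi_i$ are smooth with compact support, and:
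\begin{enumerate}
\item $Lg_i>0$ and $|g_i-H|<\eps$ on $\overline V_i$;
\item each $y\in\overline V_i\setminus V_i$ lies in some $V_j$ with
$g_j(y)<g_i(y)$.
\end{enumerate}
\end{definition}

By compactness, being a patching is an open property. By 2), the function
\begin{equation}\label{eq:Phi}
\Phi(y)=\min\{g_i(y):y\in V_i\}
\end{equation}
is unchanged if the $V_i$ are replaced by their closures. It is therefore both
upper and lower semicontinuous, and so continuous.

\begin{lemma}\label{lem:local}
Let a chain contain a step $\ell\mapsto\ell^+=\ell+\eps L\ell$. Let $U\subset Z$
be compact, with $\ell(U)$ and $\ell^+(U)$ strictly on opposite sides of a number
$c_0$. Let $H=Q[\ell^+]$ satisfy $LH>0$ on $U$. Then an arbitrarily fine
refinement, followed by further steps, yields a patching of $H$ on $U$ of any
prescribed accuracy.
\end{lemma}

\begin{proof}
Changing the signs of the input and output of a step gives another step. So we
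may assume $\ell<c_0<\ell^+$ on $U$. Then $v=L\ell>0$ on $U$.

Fix $n_0\ge5$ such that the required fineness involves only derivatives of order
at most $n_0-3$. After $\ell^+$, insert the steps of Lemma~\ref{lem:ridge}, close
enough to the identity that $G=\sum_{k=0}^NG_k(\lambda_k)$ is within half the
prescribed accuracy of $H$, and $LG>0$ on $U$. Append $n_0$ steps $1+L$ at the
end of the chain.

The remaining parameters are chosen in this order: $\kappa$ large, $\eta$ small,
$\zeta$ small, $n$ large, $\theta$ small. The constants $C_1,C_2,C_3$ depend on
none of them. Estimates are on $U$, except those on fineness.

\smallskip\noindent\textbf{Claim 1:} One can insert a fixed number of gates after
$\ell$, all tending to the identity as $\eta\downarrow0$, with the following
effect for small $\eta$. Let $d$ be the number of steps after $\ell$. The first
variation of the last stage under $\ell\mapsto\ell+M(\ell)$ is
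\begin{equation}\label{eq:lin}
a\big(M_d+(\Lambda+\rho)M_{d-1}\big)+\sum_{j\le d-2}c_j(y)M_j,
\end{equation}
where $M_j=M^{(j)}(\ell)$, $\Lambda>0$ is constant, and, for a constant $c_*$,
\begin{equation}\label{eq:C1}
|\rho|,\ \ |\log a-\kappa G-c_*|,\ \ |L\log a-\kappa LG|\ \le C_1 .
\end{equation}

\noindent\emph{Proof of Claim 1.}
Number the steps after $\ell$ by $1,\dots,d$, and evaluate $b_j,\beta_j'$ at
their inputs. Step $j$ linearizes to $u\mapsto L(b_ju)+\beta_j'u$. Write the
variation after $j$ steps as $A_j(M_j+r_jM_{j-1})$ plus lower-order terms, with
$A_0=1$ and $r_0=0$. Then $A_j=vb_jA_{j-1}$ and
\[
vr_j=vr_{j-1}+L\log(b_jA_{j-1})+\beta_j'/b_j .
\]
Hence $a=v^d\prod_jb_j$ and
\begin{multline}\label{eq:sub}
vr_d=\sum_j\frac{\beta_j'}{b_j}+\sum_j(d-j+1)L\log b_j\\
+\binom d2L\log v .
\end{multline}

After each $\lambda_k$ insert three gates $b^{[0]},b^{[1]},b^{[2]}$, in this
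order, given by
\begin{gather*}
b^{[1]}=\eta^2e^{-\nu\kappa G_k},\qquad b^{[2]}=\eta e^{(\nu+1)\kappa G_k},\\
1/b^{[0]}=\eta^{-3}-1/b^{[1]}-1/b^{[2]} .
\end{gather*}
Here $\nu$ is the weight $d-j+1$ of the gate $b^{[2]}$ in \eqref{eq:sub}, so that
$b^{[1]}$ has weight $\nu+1$. Let $\eta\downarrow0$ with $\kappa$ fixed. The
product of the three gates, divided by $\eta^6$, converges to
$e^{\kappa G_k(\lambda_k)}$. Their contribution to the second sum in
\eqref{eq:sub} tends to zero, because the two exponents cancel when weighted.
The inputs of $b^{[1]}$ and $b^{[2]}$ differ from that of $b^{[0]}$ by
$O(\eta^3)$ and $O(\eta^2)$. So their contribution to the first sum is
$\eta^{-3}+O(\eta)$.

Choose smooth functions $c^\pm$ on $\R$, bounded below by a positive constant,
with $c^-(s)=c_0-s$ near $\ell(U)$ and $c^+(s)=s-c_0$ near $\ell^+(U)$.
Immediately before and after the step $\ell\mapsto\ell^+$, insert the gates $b^-$
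and $b^+$ given by
\[
1/b^-=\eta^{-4}c^-,\qquad 1/b^+=\eta^{-4}c^+-(N+1)\eta^{-3}.
\]
Their inputs are $\ell$ and $\ell^++O(\eta^4)$, independently of $\kappa$. Their
contribution to the first sum is therefore
$\eta^{-4}\eps v-(N+1)\eta^{-3}+O(1)$.

All remaining terms of \eqref{eq:sub} have limits as $\eta\downarrow0$ that do
not depend on $\kappa$. The same is true of the remaining factors of $a$, after
powers of $\eta$ are removed, and those limits are positive. The claim follows
with $\Lambda=\eps\eta^{-4}$.

\smallskip
Let $w:\R\to\R$ be smooth, with $|w|\le2$ and $w(s+\zeta)=-w(s)$. For such an
antiperiodic right-hand side $F$ and any $\Lambda\ge0$, the equation
$z'+\Lambda z=F$ has the antiperiodic solution
\[
z(s)=\frac1{1+e^{-\Lambda\zeta}}\int_0^\zeta e^{-\Lambda\xi}F(s-\xi)\,d\xi,
\]
with $|z|\le\zeta\max|F|$. Using this formula $d$ times, all but the first with
$\Lambda=0$, we obtain $M$ such that, for small $\zeta$,
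\begin{equation}\label{eq:M}
\begin{gathered}
M^{(d)}+\Lambda M^{(d-1)}=\zeta^{-2}w,\\
|M^{(j)}|\le3\zeta^{d-j-2}\qquad(0\le j\le d).
\end{gathered}
\end{equation}
Insert the degenerate step $s\mapsto s+M(s)$ directly after $\ell$, and call the
last stage $q$. The stages before the $n_0$ appended steps involve $M_j$ only for
$j\le d_0:=d-n_0$. Their derivatives of order at most $n_0-3$ thus change by
$O(\zeta)$ on $Z$, as the fineness requires.

\smallskip\noindent\textbf{Claim 2:} We have
\begin{equation}\label{eq:q}
q=\zeta^{-2}A\,(w(\ell)+e),
\end{equation}
where $A>0$ and $e$ are smooth functions of $y,M_0,\dots,M_{d-1}$. Uniformly in
$w$, we have $A=a+o(1)$ and $LA=La+o(1)$ as $\zeta\downarrow0$, and for small
$\zeta$
\begin{equation}\label{eq:e}
|e|\le C_2\zeta,\qquad |Le|\le C_2 .
\end{equation}

\noindent\emph{Proof of Claim 2.}
Expand the stage before the appended steps to first order in
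$M_0,\dots,M_{d_0}$, with quadratic remainder, and apply $(1+L)^{n_0}$. Then $q$
is the sum of its unperturbed value, the linear term \eqref{eq:lin}, and finitely
many terms
\[
c(y,M_0,\dots,M_{d_0})M_{j_1}\cdots M_{j_k},\qquad k\ge2,
\]
with smooth $c$ and $\sum_i\max(j_i-d_0,0)\le n_0$. In particular $q$ is affine
in $M_d$. Its coefficient $A$ depends only on $y,M_0,\dots,M_{d_0}$. By
\eqref{eq:M},
\[
A=a+O(\zeta^{n_0-2}),\qquad LA=La+O(\zeta^{n_0-3}).
\]
Each nonlinear term without $M_d$ is $O(\zeta^{k(n_0-2)-n_0})=O(\zeta)$, and its
$L$-derivative is $O(1)$. Substitute $M_d=\zeta^{-2}w(\ell)-\Lambda M_{d-1}$ and
put $P=q-\zeta^{-2}Aw(\ell)$. Then
\[
P=a\rho M_{d-1}+O(1),\qquad LP=a\rho vM_d+O(\zeta^{-1}).
\]
For $e=\zeta^2P/A$ this gives
\[
e=\rho\zeta^2M_{d-1}+O(\zeta^2),\qquad Le=\rho v\zeta^2M_d+O(\zeta).
\]
The error constants depend on $\kappa,\eta$ but not on $w$. So \eqref{eq:e} holds
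with $C_2=1+3C_1(1+\max_Uv)$, which proves the claim.

\smallskip
Put $E=\kappa^{-1}(\log A-c_*)$. By \eqref{eq:C1}, for small $\zeta$ both
$|E-G|$ and $|LE-LG|$ are at most $(C_1+1)/\kappa$. We now take $w$ close to a
square wave. Away from its jumps, the level sets of $q$ follow those of $E$. To
cover the jumps, we use a later stage in which they have been shifted.

Choose $\tau,R$ with $4\le\tau v\le R$ on $U$, and put $\Delta=16C_2\zeta$. Take a
smooth function $w_*$ with $|w_*|<2$ and
$w_*(s)=\operatorname{sign}(s)\exp(\Delta u(s))$ for $|s|\ge1$, such that:
\begin{itemize}
\item $u$ is nondecreasing on each of the two half-lines, equals $-1$ near
$-\infty$ and $5$ near $+\infty$, and $u'>0$ on $[1,2R+1]$;
\item $|u|<1/4$ at $-2$; $|u-2|<1/4$ at $-1$ and on $[1,R+1]$; and $|u-4|<1/4$ on
$[R+2,2R+1]$;
\item $w_*$ is a polynomial on $[-3,2R+2]$.
\end{itemize}
To obtain it, first meet the other conditions with $u'>0$ on $[-3,-1]$ and on
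$[1,2R+2]$. Then approximate in $C^1[-3,2R+2]$ by a polynomial, and extend
monotonically.

For small $\theta$, set $w(\xi)=w_*(\xi/\theta)$ when $|\xi|\le\zeta/4$. On
$[\zeta/4,3\zeta/4]$, let $\log w$ decrease smoothly from $5\Delta$ to $-\Delta$
with slope at least $-24\Delta/\zeta=-384C_2$. Extend $w$ antiperiodically.
Append $n$ steps $1+\tau\theta L/n$, and call the new last stage $q^+$. Cover $U$
by the finitely many nonempty sets
\begin{align*}
V_j&=\{y\in U: j\zeta+\theta<\ell<(j+1)\zeta-\theta\},\\
V_j^+&=\{y\in U: -2<s<R+1\},\quad s=(\ell-j\zeta)/\theta,
\end{align*}
with $j\in\mathbb Z$. On $V_j$ use $g=\varphi(q)$, and on $V_j^+$ use
$g^+=\varphi(q^+)-\Delta/\kappa$, where
\[
\varphi(\xi)=\kappa^{-1}\big(\log(\zeta^2|\xi|)-c_*\big).
\]
The estimates below show that the arguments stay away from zero. The outer
functions can therefore be modified elsewhere to be smooth with compact support.

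On $\overline V_j$ we have $|w|\ge\exp(-\Delta)$ and $w'/w\ge-384C_2$. By
\eqref{eq:q}, $g=E+\kappa^{-1}\log|w+e|$. By \eqref{eq:e}, for small $\zeta$,
\[
Lg=LE+\frac{vw'+Le}{\kappa(w+e)}\ge LG-\frac{C_3}\kappa,\qquad
|g-G|\le\frac{C_3}\kappa .
\]
So the first patching condition holds there if $\kappa$ was chosen large.

Now fix $\zeta$ and let $\theta\downarrow0$. Since $M^{(i)}=O(\theta^{d-i})$ for
$i\ge d$, Claim 2 gives $L^iA,L^ie=O(\theta^{1-i})$ for $i\ge1$. Hence, for fixed
$n$, on $\overline{V_j^+}$,
\begin{align*}
q^+&=\zeta^{-2}A\big((-1)^jw_n(s,v)+e+O(\theta)\big),\\
\theta Lq^+&=\zeta^{-2}A\big((-1)^jv\,\partial_sw_n(s,v)+O(\theta)\big).
\end{align*}
Here $w_n(s,v)=(1+\tau v\partial_s/n)^nw_*(s)$, with $v$ treated as a constant.
Because $w_*$ is a polynomial on $[-3,2R+2]$, the functions $w_n$ and
$\partial_sw_n$ converge uniformly to $w_*(s+\tau v)$ and $w_*'(s+\tau v)$ as
$n\to\infty$. Both limits are positive, since $2\le s+\tau v\le2R+1$. For large
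$n$ and then small $\theta$, we obtain $Lg^+=Lq^+/(\kappa q^+)>0$ and
\[
\big|\kappa(g^+-E)/\Delta-(u(s+\tau v)-1)\big|<1/4 .
\]
This gives the first patching condition on $\overline{V_j^+}$.

Boundary points of the cover occur only at $s=-2,-1,1,R+1$. There \eqref{eq:e}
gives $|\kappa(g-E)/\Delta-u(s)|\le1/8$. Thus the following values hold, each
with an error less than $1/2$:
\[
\begin{array}{c|cccc}
s&-2&-1&1&R+1\\\hline
\kappa(g-E)/\Delta&0&2&2&2\\
\kappa(g^+-E)/\Delta&1&1&1&3
\end{array}
\]
The ends $s=-2$ and $s=R+1$ of $V_j^+$ lie in $V_{j-1}$ and $V_j$, and there
$g<g^+$. The ends $s=-1$ of $V_{j-1}$ and $s=1$ of $V_j$ lie in $V_j^+$, and there
$g^+<g$. This is the second patching condition.
\end{proof}

\begin{proposition}\label{prop:patch}
Under the hypotheses of Theorem~\ref{thm:jet}, some chain yields a patching of
$B$ on $\Omega=\{|B|\le\delta\}$ of accuracy $\delta/2$.
\end{proposition}

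\begin{proof}
There is no flat point in $\Omega$, so $(y_1,\dots,y_m)\ne0$ on $\Omega$ for some
$m$. Start with the chain $\ell_k=(1+\eps L)^kh$, $0\le k\le m$. Since
$\eps^jy_j$ is the $j$th forward difference of the sequence $\ell_k$ at $k=0$,
there is $c>0$ such that, for all $\eps\le1$,
\begin{equation}\label{eq:gap}
\max_{k<m}|\ell_{k+1}-\ell_k|\ge c\eps^m\quad\text{on }\Omega .
\end{equation}
Let $\pi$ be the restriction of $J\ell_m$ to $\Omega$. If $\pi(y)=\pi(y')$, then
$z=y-y'$ satisfies $z_j=-\sum_{i=1}^m\binom mi\eps^iz_{j+i}$ for all $j$.
Substituting this identity into itself $m+1$ times gives $z_j=O(\eps^{m+1})$ for
$j\le m$, uniformly in $y,y'$. So each $\ell_k$ varies by $O(\eps^{m+1})$ on each
fiber of $\pi$.

Fix $\eps$ small. By \eqref{eq:gap}, on each fiber some pair $\ell_k,\ell_{k+1}$
has its values strictly on opposite sides of a number. By compactness, this
persists over a closed neighborhood in $\pi(\Omega)$. Cover $\pi(\Omega)$ by
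finitely many relatively open sets $O_a$ such that each
$U_a=\pi^{-1}(\overline O_a)$ has this property. By Urysohn's lemma and the
Stone--Weierstrass theorem, there are polynomials $\chi_a$ with $\chi_a<1$ on
$\pi(\Omega)\setminus O_a$ and $\max_a\chi_a>2$ on $\pi(\Omega)$. Put
\[
H_a=B[\ell_m]-\eps'\chi_a[\ell_m].
\]
Since $B[\ell_m]\to B$ as $\eps\downarrow0$, we can take $\eps$ and then
$\eps'>0$ so small that $LH_a>0$ and $|H_a-B|<\delta/4$ on $\Omega$.

For every $k<m$, the function $H_a$ is a polynomial in the jet of $\ell_{k+1}$.
Apply Lemma~\ref{lem:local} to the $U_a$ one after another. Its hypotheses and
conclusions are open, and refinements keep the original steps. So one chain
yields patchings of all the $H_a$ on $U_a$, of accuracy
$\min(\eps'/2,\delta/4)$.

Intersect each set of the $a$th patching with $\pi^{-1}(O_a)$. The resulting
sets are open in $\Omega$, cover it, and satisfy the first patching condition.
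Let $y$ be a boundary point of one of them. If $\pi(y)\in O_a$, the second
condition is inherited from the $a$th patching. Otherwise $\chi_a(\pi(y))<1$,
while $\chi_{a'}(\pi(y))>2$ for some $a'$. Then $\pi(y)\in O_{a'}$ and
$H_{a'}(y)<H_a(y)-\eps'$. Any set of the $a'$th patching that contains $y$
therefore carries a smaller value at $y$.
\end{proof}

\subsection{Closing the recursion}

\begin{proof}[Proof of Theorem~\ref{thm:jet}]
We first build the wall.

\smallskip\noindent\textbf{Claim:} There are a centered chain with last stage
$p$, and a continuous function $\Phi$ on $Z$, such that:
\begin{enumerate}
\item $\Phi>0$ on $\{B\ge\delta\}$ and $\Phi<0$ on $\{B\le-\delta\}$;
\item all stages are positive on $\{B\ge\delta\}$;
\item $p<0$ on $\{\Phi=0\}$, and $Lp>0$ on $\{\Phi\ge0,\ p=0\}$.
\end{enumerate}

\noindent\emph{Proof of the claim.}
Take the patching $(V_i,g_i)$ of Proposition~\ref{prop:patch}, and let $\Phi$ be
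given by \eqref{eq:Phi}. For small $c>0$, the compact sets
\begin{align*}
Y_i&=\{y\in\overline V_i: g_i\le\Phi+c,\ |B|\le\delta/2\},\\
Y_i'&=Z\setminus\big(V_i\cap\{|B|<\delta\}\big)
\end{align*}
are disjoint, by the second patching condition. We keep these sets fixed. All
refinements below are taken fine enough to preserve the patching, to keep the
$Lg_i$ bounded on $Z$ and at least some $\mu>0$ on $\overline V_i$, and to change
each $g_i$ by less than $c/2$ in total. If $\Phi$ is recomputed from the refined
$g_i$, then
\begin{equation}\label{eq:active}
\Phi(y)=0\ \Longrightarrow\ y\in Y_i\text{ and }g_i(y)=0\text{ for some }i .
\end{equation}
Truncate this recomputed $\Phi$ to $[-\delta/2,\delta/2]$, and extend it by
$\pm\delta/2$ where $\pm B\ge\delta$. The result is continuous on $Z$ and
satisfies 1).

By inserting gates close to the identity, place the $q_i$ at distinct positions.
Each $Y_i\subset\Omega$ has no flat point. So, by Lemma~\ref{lem:cut}, we may
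refine until each $q_i$ separates $Y_i,Y_i'$. Append a step with
$\beta(s)=1+\eta s$ and $b=\eta$. Take $\eta$ so small that both its output and
the values of $\beta$ at its input lie in $(3/4,5/4)$ on $Z$. We preserve this
property as well.

Apply Lemma~\ref{lem:marker}. Let $\varpi(s)=\exp(1-1/(1-s))$ for $s<1$, and
$\varpi(s)=0$ for $s\ge1$. Then $\varpi(0)=1$, and $-\varpi'\ge\varpi\ge0$ on
$[0,\infty)$. Choose compactly supported $W_i$ with $W_i^{(d_i)}=-\varpi$ on
$[0,\infty)$. These functions do not depend on $\varrho$. Let $p$ be the
perturbed last stage, and put
\[
T(y)=\sum_{i:\,y\notin Y_i'}a_i(y)\,\varpi(g_i(y)/\zeta).
\]
Where $\Phi\ge0$, each index in this sum has $y\in V_i$. Hence $g_i\ge0$,
$Lg_i\ge\mu$ and $a_i>0$. The other indices have $|a_i|<\varrho$. Choose
$\varrho<1/2$ small and then $\zeta$ small. By \eqref{eq:marker}, on
$\{\Phi\ge0\}$,
\[
|p-1+T|<1/2,\qquad \zeta Lp\ge\mu T-\mu/4 .
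\]
On $\{B\ge\delta\}$ the sum $T$ is empty, so $p>0$. On $\{\Phi=0\}$,
\eqref{eq:active} gives $T>1/\varrho$, so $p<0$. On $\{\Phi\ge0,\ p=0\}$ we have
$T>1/2$, so $Lp>0$.

It remains to center the chain and to make its other stages positive. Add a
large constant to every stage except the first and the last, and translate the
functions $\beta,b$ accordingly. On the compact set $\{B\ge-\delta\}$, where
$h>0$, every step now has a positive input at which its $\beta$ is positive. For
the last step this follows from the choice of $\eta$, since the perturbation
changes its input only by $O(\zeta)$. Each $\beta$ is therefore positive on a
compact interval of $(0,\infty)$ containing these inputs in its interior.
Redefine it outside that interval so that $\beta(0)=0$ and $\beta'>0$. This
changes neither the stages nor their derivatives on $\{B\ge-\delta\}$, which
contains $\{\Phi\ge0\}$. The claim is proved.

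\smallskip
Append the stage $p'=p+\gamma Lp$. By 3), for small $\gamma>0$ it is positive on
the compact set $\{\Phi\ge0,\ p\ge0\}$. Hence, for small $c>0$, it is positive on
\[
Y'=\{\Phi\ge0,\ p\ge-c\},
\]
and $Y'$ is disjoint from $Y=\{\Phi\le0\}$. By 1), $Y$ has no flat point. Apply
Lemma~\ref{lem:cut} to $Y,Y'$ with small tolerances, and append one more gate
close to the identity.

The resulting chain is centered, and all its stages are positive on
$\{B\ge\delta\}\subset Y'$. At a point of $Y$, some stage before the last is
negative. At a point outside $Y\cup Y'$, the copies of $p$ are negative. On $Y'$,
the last stage is positive and $B>-\delta$. By compactness of $Z$, these strict
alternatives survive the approximation in Lemma~\ref{lem:realize}, which supplies
the gains.
\end{proof}

\section{An application to a planar oscillator}

In this section we show that flat states can rule out all gains, and that
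nonlinear gains cannot be replaced by linear ones. With $s=|x|^2$, consider
\begin{equation}\label{eq:osc}
\begin{aligned}
\dot x&=(-x_2,x_1)+(s-1)(s-4)\,x,\\
h(x)&=1+8s-s^2+\eps x_1 .
\end{aligned}
\end{equation}
The polar angle advances at unit rate, and $\dot s=2s(s-1)(s-4)$. Nonzero
solutions with $|x|<2$ approach the unit circle. The circle $|x|=2$ is an
unstable periodic orbit. Along solutions with $|x|>2$, we have $h\to-\infty$.

\begin{proposition}\label{prop:example}
For \eqref{eq:osc}, with time-invariant gains, the following hold.
\begin{enumerate}
\item If $\eps=0$, then $h$ is not an HOBF for any order and gains.
\item For every $\eps$, $h$ is not an HOBF for any order and linear gains.
\item For all small $\eps\ne0$, there are smooth gains for which $h$ is a strict
HOBF certifying the closed unit disc.
\end{enumerate}
\end{proposition}

\begin{proof}
For an HOBF, the open set $\sC_+$ cannot meet the circle $|x|=2$. Otherwise the
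invariant set $\sC\subset X$ would contain a point with $|x|>2$.

1) On this circle $h=17$. Its points are flat, so they lie in $\sC_+$ by
\eqref{eq:flat}.

2) Suppose that $h$ is an HOBF with $\alpha_j(\xi)=\lambda_j\xi$. Then $\psi_k$ is
a positive multiple of $P_k(L)h$, where $P_k(z)=\prod_{j\le k}(1+z/\lambda_j)$.
By \eqref{eq:flat}, $\sC$ contains a neighborhood of the origin. Being closed and
forward invariant, it contains the unit circle. At polar angle $\phi$ on that
circle,
\[
P_k(L)h=8+\eps\operatorname{Re}\big(P_k(\mathrm i)e^{\mathrm i\phi}\big).
\]
Thus $|\eps P_k(\mathrm i)|\le8$ for all $k<r$. On the circle $|x|=2$ it follows
that
\[
P_k(L)h=17+2\eps\operatorname{Re}\big(P_k(\mathrm i)e^{\mathrm i\phi}\big)\ge1 .
\]
So this circle lies in $\sC_+$, a contradiction.

3) For $\eps=0$,
\[
(h,Lh)=\big(1+8s-s^2,\,-4s(s-1)(s-4)^2\big).
\]
This curve is injective in $s$, since a double point would require both
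$s+s'=8$ and $s+s'=1$. It is immersed for $s\ne4$. Take a smooth function $\chi$
that equals $2-s$ for $s\le5/2$, is negative for $s>2$, and is constant for
$s\ge3$. Near $X$, $\chi(|x|^2)$ is then a smooth function of $(h,Lh)$. It
satisfies \eqref{eq:cert} and is positive on the closed unit disc. A polynomial
approximation $Q$ gives an output certificate $Q[h]$. By compactness, the same
$Q$ works for all small $\eps$.

For $\eps\ne0$, the function $h$ is nonconstant along every nonzero solution. As
the system is analytic, this means $S=\{0\}$. Theorem~\ref{thm:main} now applies.
\end{proof}

For $\eps=0$, Corollary~\ref{cor:periodic} still certifies the unit disc with a
time-periodic first gain.

\section{Conclusion}

In this paper, we characterized the constraints that are strict high-order
barrier functions, for smooth autonomous systems with a compact admissible set.
The recursion uses only functions of one variable, yet it approximates the safe
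set of every barrier certificate that depends on finitely many derivatives of the
constraint and is positive at the flat states. Under an embedding condition,
equilibria are the only obstruction beyond robust safety. A periodic first gain
removes it when no equilibrium lies on $\{h=0\}$. Linear gains are strictly
weaker than nonlinear ones. The proof gives no practical bound on the order or
the gains. Such bounds, the non-strict case, and the controlled case with order
fixed by the relative degree are not settled here.

\end{document}
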